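# Cluster sets of wavelet projection density estimators at exceptional points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the linear wavelet estimator of a density on $\mathbb R^d$, and let $Z_n(x)$ be its deviation from the mean, scaled as in the law of the logarithm. Varron showed that the range of $Z_n$ over a hypercube $H$ converges almost surely to $[-1,1]$. We determine the range over an arbitrary subset of $H$, and count the places where each value is approached. We then keep the point $x$ fixed. Almost surely, the intervals that occur as the cluster set of some sequence $(Z_n(x))_{n\ge1}$ are exactly the closed subintervals of $[-1,1]$ containing $0$. Inside any analytic set, the points with a prescribed nondegenerate cluster interval obey a zero–infinity law for each Hausdorff measure $\mathcal H^s$. The criterion is deterministic, necessary and sufficient, and it gives the exact dimension of all these sets at once.

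## 1. Introduction and statement of the results

Projection on a wavelet basis is a standard way to estimate the density $f$ of an i.i.d. sample $(X_i)_{i\ge1}$ on $\mathbb R^d$. Throughout, the scaling function $\phi$ is bounded, Borel and compactly supported, its integer translates are orthonormal, and
$$\sum_{k\in\mathbb Z^d}\phi(x-k)=1,\qquad \phi(x)=\sum_{k\in\mathbb Z^d}c_k\phi(2x-k),\qquad x\in\mathbb R^d,\tag{1.1}$$
with finitely many $c_k\neq0$. The Haar function and all tensor products of Daubechies scaling functions qualify. No condition is put on the variation of $\phi$.

### 1.1. The linear estimator and the law of the logarithm

Write $\phi_{j,k}:=2^{dj/2}\phi(2^j\cdot-k)$. Given positive integers $j_n$, set
$$K_j(x,y):=\sum_k\phi_{j,k}(x)\phi_{j,k}(y),\qquad \hat f_n(x):=\frac1n\sum_{i=1}^nK_{j_n}(x,X_i).$$
By (1.1) and the Cauchy–Schwarz inequality, $2^{-dj}K_j(x,x)$ lies between two positive constants. Let $H$ be a compact hypercube, $h_n:=2^{-dj_n}$ and $L_n:=\log(1/h_n)$. We assume that
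$$nh_n/\log n\to\infty,\qquad L_n/\log\log n\to\infty,\tag{1.2}$$
$$f\text{ is continuous and positive on an open set containing }H.\tag{1.3}$$
Our object is the process
$$Z_n(x):=\Big(\frac{n}{2f(x)K_{j_n}(x,x)L_n}\Big)^{1/2}\big(\hat f_n(x)-\mathbb E\hat f_n(x)\big),\qquad x\in H .$$

Massiani (2003) proved the law of the logarithm for $\hat f_n$ when $d=1$. Varron (2012, Theorem 1), using the functional law of Mason (2004), showed for every $d$ that $Z_n(H)$ converges almost surely to $[-1,1]$ in the Hausdorff metric. He also required finite variation of $\phi$ and monotonicity conditions on $h_n$. (The periodic factor $h_nK_{j_n}(x,x)$ is not displayed in his statement, but it enters his proof.) For $d=1$, Giné and Nickl (2009) treated the whole line and scaling functions of finite $p$-variation. Giné and Nickl (2010) and Bull (2013) obtained Gumbel limits for particular wavelets.

Our first result extends Varron's theorem to every subset of $H$ and makes it quantitative. Let $\mathcal D_j$, $j\ge0$, be the family of dyadic cubes $Q=2^{-j}(k+[0,1)^d)$. We call $j$ the level of $Q$ and write $|Q|:=2^{-j}$. Let $\mathcal N_n(E)$ be the number of cubes of $\mathcal D_{j_n}$ that meet $E$.

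**Theorem 1.** *Assume (1.1)–(1.3). Let $E\subset H$ be nonempty, and set $\rho_n:=(\log\mathcal N_n(E)/L_n)^{1/2}$. Almost surely, the following hold for every $\epsilon>0$.*

*(i) For all large $n$, $Z_n(E)\subset[-\rho_n-\epsilon,\rho_n+\epsilon]$.*

*(ii) For all large $n$ and all $|v|\le\rho_n$, some $x\in E$ satisfies $|Z_n(x)-v|<\epsilon$. More precisely, uniformly in $|v|\le\rho_n$,*
$$\mathcal N_n\big(\{x\in E:|Z_n(x)-v|<\epsilon\}\big)=\mathcal N_n(E)\,h_n^{(|v|-\epsilon)_+^2+o(1)}.$$

For $E=H$ we have $\rho_n\to1$, which gives Varron's theorem.

### 1.2. Behaviour at a fixed point

In all these statements the point at which a value is approached moves with $n$. At a nonrandom point, $Z_n(x)\to0$ almost surely (see Lemma 2). Let $\mathcal C(x)$ be the set of cluster values of $(Z_n(x))_{n\ge1}$. We ask which intervals occur as $\mathcal C(x)$, and at how many points of a given set $E$.

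Exceptional points of this kind were studied by Orey and Taylor (1974) for Brownian motion, by Deheuvels and Mason (1995) for univariate empirical increments, and by Coiffard (2011) for local Gaussian processes. Khoshnevisan, Peres and Xiao (2000) showed that the packing dimension $\dim_PE$ governs whether a limsup random fractal of codimension $\gamma$ meets $E$. They placed the Hausdorff dimension of the intersection between
$$\dim_HE-\gamma\quad\text{and}\quad\dim_PE-\gamma .\tag{1.4}$$
Bounds of the same form appear in Järvenpää et al. (2017) and in Hu, Cheng and Li (2021). Our sets are not limsup sets, since the condition $\mathcal C(x)=[a,b]$ constrains $Z_n(x)$ at every large $n$, and these variables are strongly dependent. We shall nevertheless find their exact size.

For $s\ge0$ and $B\subset\mathbb R^d$, let $\mathcal M^s_j(B)$ be the infimum of $\sum_i|Q_i|^s$ over covers of $B$ by dyadic cubes of level at least $j$. Then $\mathcal M^s_\infty:=\sup_j\mathcal M^s_j$ is within constant factors of the Hausdorff measure $\mathcal H^s$. The growth of $\mathcal M_j^s(B)$ is measured by
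$$\Delta_s(B):=\limsup_{n\to\infty}\ j_n^{-1}\log_2\mathcal M^s_{j_n}(B).$$
Call a set **$(s,\gamma)$-thin** if it is a countable union of sets $B$ with $\Delta_s(B)<\gamma$. This is modelled on Tricot's (1982) description of packing dimension. Our main result follows. It applies in particular to every Borel set $E\subset H$.

**Theorem 2.** *Assume (1.1)–(1.3). Let $E\subset H$ be analytic, $s\ge0$ and $v>0$.*

*(i) Almost surely, $0\in\mathcal C(x)\subset[-1,1]$ for every $x\in H$.*

*(ii) If $E$ is $(s,dv^2)$-thin, then almost surely*
$$\mathcal H^s\big(\{x\in E:\limsup_n|Z_n(x)|\ge v\}\big)=0.$$

*(iii) If $E$ is not $(s,dv^2)$-thin, then almost surely, simultaneously for all $-v\le a\le0\le b\le v$,*
$$\mathcal H^s\big(\{x\in E:\mathcal C(x)=[a,b]\}\big)=\infty.$$

Set $D_E(\gamma):=\inf\{s\ge0:E\text{ is }(s,\gamma)\text{-thin}\}$ and $\dim_H\emptyset:=0$.

**Corollary.** *Under the same assumptions, the following hold almost surely.*

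*(a) Every $[a,b]$ with $-1\le a\le0\le b\le1$ equals $\mathcal C(x)$ for infinitely many $x\in H$. The map $x\mapsto(\liminf_n Z_n(x),\limsup_n Z_n(x))$ has range exactly $[-1,0]\times[0,1]$.*

*(b) For all $a\le0\le b$ with $a<b$,*
$$\dim_H\{x\in E:\mathcal C(x)=[a,b]\}=D_E\big(d\max(a^2,b^2)\big).$$
*For $E=H$ this equals $d\,(1-\max(a^2,b^2))_+$.*

In particular, the moving point in Varron's theorem can be replaced by a single random point, at which every $v\in[-1,1]$ is approached along a subsequence.

**Remark 1.** The value $D_E(\gamma)$ can lie strictly between the bounds (1.4). Let $H=[0,1]$ and let $(j_n)$ take all large integer values. Let $E$ consist of the numbers whose binary digits vanish outside $A:=\bigcup_k(4^k,2\cdot4^k]$. Then $\dim_HE=1/3$ and $\dim_PE=2/3$. Put $A(i):=\#(A\cap\{1,\dots,i\})$. Covering $E$ at a single level, and using the uniform measure on $E$ for the converse, one sees that $E$ is $(s,\gamma)$-thin if and only if
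$$\limsup_j\ j^{-1}\inf_{i\ge j}(A(i)-si)<\gamma .$$
For $s<1/3$ the left side equals $2(1-s)(1-3s)/(3-6s)$. Hence the points of $E$ with $\mathcal C(x)=[0,1/2]$ have dimension $1/4$, whereas the numbers in (1.4) are $1/12$ and $5/12$.

## 2. Proof of Theorem 1

Let $\mathcal J:=\{j_n:n\ge1\}$ and $I_j:=\{n:j_n=j\}$. Each $I_j$ is finite, and (1.2) gives $nh_n/L_n\to\infty$. We write $\mathbb Eg$ for $\mathbb Eg(X_1)$, and $C$ for constants that may change from line to line. With $g_{j,x}:=K_j(x,\cdot)/\sqrt{f(x)K_j(x,x)}$ we have
$$Z_n(x)=(2nL_n)^{-1/2}\sum_{i\le n}\big(g_{j_n,x}(X_i)-\mathbb Eg_{j_n,x}\big).\tag{2.1}$$
Since $\int K_j(x,y)^2dy=K_j(x,x)$, we have, uniformly in $x\in H$,
$$|g_{j,x}(y)|\le C2^{dj/2}1_{\{|y-x|\le C2^{-j}\}},\qquad \lim_{j\to\infty}\mathbb Eg_{j,x}^2=1.\tag{2.2}$$
Hence $\mathcal D_j$ splits into a fixed number $M$ of *classes*, such that $g_{j,x}$ and $g_{j,x'}$ have disjoint supports when $x,x'$ lie in different cubes of one class. We use two classical facts.

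**Fact 1 (Bernstein's maximal inequality).** If $\zeta_1,\dots,\zeta_N$ are independent and centred, with $|\zeta_i|\le B$ and $\sum_i\operatorname{Var}\zeta_i\le V$, then
$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{i\le n}\zeta_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).$$

**Fact 2 (Poissonization).** The probability of an event concerning the configuration $\{X_1,\dots,X_n\}$ is at most $e\sqrt n$ times its probability for a Poisson process of intensity $nf$. Indeed, that process has exactly $n$ points with probability at least $1/(e\sqrt n)$.

**Lemma 1.** *Let $w,\tau>0$. For $j\in\mathcal J$, let $(\zeta_{j,i})_{i\ge1}$ be independent and centred, with $|\zeta_{j,i}|\le C2^{dj/2}$ and $\operatorname{Var}\zeta_{j,i}\le\tau^2$. Then, uniformly over such arrays, as $j\to\infty$,*
$$\mathbb P\Big(\max_{n\in I_j}(2nL_n)^{-1/2}\Big|\sum_{i\le n}\zeta_{j,i}\Big|\ge w\Big)\le2^{-dj(w^2/\tau^2-o(1))}.$$

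*Proof.* Fix $r>1$ and split $I_j$ along the intervals $[r^i,r^{i+1})$. By (1.2) there are $2^{o(j)}$ nonempty pieces. On a piece with largest element $N$, apply Fact 1 with $t=w\sqrt{2NL_N/r}$ and $V=N\tau^2$. Here $Bt=O(\sqrt{NL_N/h_N})=o(N)$, so the bound is $2\exp(-(w^2/(r\tau^2)-o(1))L_N)$. Sum over the pieces and let $r\downarrow1$. $\Box$

For $j\in\mathcal J$, call $Q\in\mathcal D_j$ *$w$-high* if $\max_{n\in I_j}\sup_{x\in Q\cap H}|Z_n(x)|\ge w$.

**Lemma 2.** *For $w>0$, uniformly in $Q\in\mathcal D_j$, we have $\mathbb P(Q\text{ is }w\text{-high})\le2^{-dj(w^2-o(1))}$.*

*Proof.* Only a fixed number $p$ of the $\phi_{j,k}$ do not vanish identically on $Q$. For $x\in Q\cap H$, the function $\sqrt{f(x)}\,g_{j,x}$ is a combination of them whose coefficient vector has norm one. Given $\eta\in(0,1)$, choose a finite set $U$ of unit vectors of $\mathbb R^p$ with $\max_{u\in U}\langle u,z\rangle\ge(1-\eta)\|z\|$ for all $z$. Let $\mathcal G_Q$ consist of the functions $(\inf_{Q\cap H}f)^{-1/2}\sum_ku_k\phi_{j,k}$, $u\in U$. For $n\in I_j$,
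$$(1-\eta)\sup_{x\in Q\cap H}|Z_n(x)|\le\max_{g\in\mathcal G_Q}(2nL_n)^{-1/2}\sum_{i\le n}\big(g(X_i)-\mathbb Eg\big).\tag{2.3}$$
These functions satisfy $|g|\le C2^{dj/2}$ and $\mathbb Eg^2\to1$ uniformly. Apply Lemma 1 with $\tau=1+\eta$, and let $\eta\downarrow0$. $\Box$

The lower bounds use Cramér's change of measure. Fix $w\in\mathbb R$ and an integer $N\ge0$. For $n>N$ and $x\in H$, put $g:=g_{j_n,x}$ and $\theta:=w\sqrt{2L_n/n}$, so that $\|\theta g\|_\infty\to0$. For a finite configuration $\Pi$, define
$$T:=\frac{\sum_{y\in\Pi}g(y)-(n-N)\mathbb Eg}{\sqrt{2nL_n}},\qquad \Lambda:=\exp\Big(\theta\sum_{y\in\Pi}g(y)-(n-N)\mathbb E(e^{\theta g}-1)\Big).\tag{2.4}$$

**Lemma 3.** *Let $\Pi$ be a Poisson process of intensity $(n-N)f$. Then $\mathbb E\Lambda=1$. For $\beta>w^2$ and $\eta>0$, uniformly in $x\in H$,*
$$\lim_{n\to\infty}\mathbb E\big[\Lambda;\ \Lambda\le h_n^{-\beta},\ |T-w|<\eta\big]=1 .$$

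*Proof.* The variable $\Lambda$ is the likelihood ratio of the Poisson law of intensity $(n-N)e^{\theta g}f$. Under that law, by (2.2), $T$ has mean $w+o(1)$ and variance $O(1/L_n)$. Moreover $\log\Lambda=(2wT-w^2+o(1))L_n$ with a nonrandom $o(1)$. Chebyshev's inequality concludes. $\Box$

We now prove point (i) of the theorem. Apply Lemma 2, Markov's inequality and the Borel–Cantelli lemma in $j$ to the number of $w$-high cubes meeting $E$. Almost surely, for every rational $w\ge0$,
$$\mathcal N_n(E\cap\{|Z_n|\ge w\})\le\mathcal N_n(E)\,h_n^{w^2-o(1)}.\tag{2.5}$$
By monotonicity in $w$, this holds uniformly over bounded sets of real $w\ge0$. Since $\mathcal N_n(E)=h_n^{-\rho_n^2}$ and $\rho_n$ is bounded, the right side tends to $0$ for $w=\rho_n+\epsilon$. This proves (i). Taking $w=(|v|-\epsilon)_+$ gives the upper bound in (ii).

For the lower bound, fix rationals $w$ and $\eta,\zeta>0$, and consider a large $n$ with $\rho_n^2\ge w^2+2\zeta$. Some class contains at least $\mathcal N_n(E)/M$ cubes meeting $E$. Pick a point of $E$ in each of them. In the Poisson model with $N=0$, the events $\{|T-w|<\eta\}$ at these points are independent. By Lemma 3, each has probability at least $h_n^{w^2+\zeta/2}/2$. The expected number that occur is therefore at least $8\mathcal N_n(E)h_n^{w^2+\zeta}\ge8h_n^{-\zeta}$. By Chernoff's bound and Fact 2,
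$$\mathcal N_n(E\cap\{|Z_n-w|<\eta\})\ge\mathcal N_n(E)\,h_n^{w^2+\zeta}\tag{2.6}$$
fails with probability at most $e\sqrt n\exp(-h_n^{-\zeta})$. This is summable by (1.2). Almost surely, (2.6) thus holds for all large $n$ with $\rho_n^2\ge w^2+2\zeta$.

Now let $|v|\le\rho_n$ with $n$ large. If $\rho_n\le\epsilon/3$, then (i) shows that $|Z_n-v|<\epsilon$ on all of $E$, and (ii) holds. Otherwise take $\eta<\epsilon/4$ and $\zeta<\epsilon^2/18$. Let $w$ be the point of $\eta\mathbb Z\cap[v-\epsilon+\eta,v+\epsilon-\eta]$ closest to $0$. Only finitely many $w$ arise, and $|w|\le(|v|-\epsilon+2\eta)_+$. Hence $\rho_n-|w|\ge\epsilon/3$, and (2.6) applies. Letting $\eta,\zeta\downarrow0$ completes the proof. $\Box$

## 3. Proof of Theorem 2

Put $\gamma:=dv^2$. We drop the superscript $s$, write $\mathcal M:=\mathcal M_0$, and say *thin* for $(s,\gamma)$-thin. All cubes are dyadic. Note that
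$$\mathcal M_j(B)=\sum_{Q\in\mathcal D_j}\mathcal M(B\cap Q).\tag{3.1}$$

### 3.1. Points (i) and (ii)

Theorem 1 gives $\mathcal C(x)\subset[-1,1]$. To see that $0\in\mathcal C(x)$, fix $\epsilon>0$ and an integer $R\ge60/\epsilon^2$. For large $q$, the $q$ sample sizes $4^i$, $q\le i<2q$, have levels at most $4q$. By the pigeonhole principle, $R$ of them, say $n_1<\dots<n_R$, have their levels in one interval $[j,2j]$. Here $j\to\infty$ with $q$. Put $\ell:=dj\log2$.

Suppose that some $x\in H$ has $|Z_{n_r}(x)|\ge\epsilon$ for all $r\le R$. By (2.3) with $\eta=1/2$,
$$\sum_{r\le R}n_r^{-1/2}\sum_{i\le n_r}\big(g_r(X_i)-\mathbb Eg_r\big)\ge R\epsilon\sqrt{\ell/2}$$
for one of $O(e^{2\ell})$ nonrandom tuples $(g_1,\dots,g_R)$. Grouped by $i$, the left side is a sum of independent terms of size $o(\ell^{-1/2})$. Its variance is at most $(1+o(1))\sum_{r,r'}2^{-|r-r'|}\le4R$. By Fact 1, the total probability is $O(e^{2\ell-R\epsilon^2\ell/20})$, which tends to $0$. So almost surely no $x$ has $|Z_n(x)|\ge\epsilon$ for all large $n$. This proves (i).

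For (ii), it suffices to treat a set $B\subset H$ with $\Delta_s(B)<dw^2$ for some $w\in(0,v)$. By Lemma 2 and (3.1),
$$\mathbb E\sum_{j\in\mathcal J}\ \sum_{\substack{Q\in\mathcal D_j\\ w\text{-high}}}\mathcal M(B\cap Q)\le\sum_{j\in\mathcal J}2^{-dj(w^2-o(1))}\mathcal M_j(B)<\infty .$$
A point with $\limsup_n|Z_n(x)|\ge v$ lies in $w$-high cubes of arbitrarily large level. Almost surely, the set of such points in $B$ is therefore null for $\mathcal M$, and so for $\mathcal H^s$. $\Box$

### 3.2. A measure carried by $E$

From now on $E$ is analytic and not thin.

**Fact 3 (Kechris, 1995, 13.11 and 14.4).** Given countably many real Borel functions on $\mathbb R^d$, there is a finer Polish topology, with the same Borel and analytic sets, for which they are all continuous.

Apply this to the $\phi_{j,k}$ and to the indicators of dyadic cubes. Topological terms refer to this topology from now on. Cubes are then open and closed, and each summand in (2.1) is continuous in $x\in H$.

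**Lemma 4.** *There are a compact set $\Gamma\subset E$, contained in a cube $Q_0\in\mathcal D_0$, and a probability measure $\mu$ on $\Gamma$ with the following property. For all $\gamma'<\gamma$ and $J\geq 1$, there is a finite family $\mathcal P$ of disjoint cubes covering $\Gamma$, with levels in $\mathcal J\cap[J,\infty)$, such that*
$$\mu(Q)\le|P|^{\gamma'}|Q|^s\qquad\text{for all cubes }Q\subset P\in\mathcal P.\tag{3.2}$$
*In particular $\mu(Q)/|Q|^s$ is bounded, and tends to $0$ uniformly as $|Q|\to0$.*

The proof adapts Frostman's lemma and the capacitability argument for analytic sets (Davies, 1952; Carleson, 1967).

*Proof. Step 1: a stopping argument.* Let $\lambda\ge0$ be a function on the subcubes of a cube $Q$ such that
$$\min\Big\{|R|^s,\sum_{R'\text{ child of }R}\lambda(R')\Big\}\le\lambda(R)\le|R|^s.\tag{3.3}$$
Let $\mathcal S$ be the family of maximal $R\subset Q$ with $\lambda(R)=|R|^s$, and let $U$ be its union. Let $\mathcal F_j$ consist of the subcubes of $Q$ of level $j$ that lie in no member of $\mathcal S$. They cover $Q\setminus U$. On each of them, $\lambda$ is at least its sum over the children. By induction on $j$, starting from the level of $Q$,
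$$\sum_{R\in\mathcal S,\ |R|\ge2^{-j}}|R|^s+\sum_{R\in\mathcal F_j}\lambda(R)\le\lambda(Q).\tag{3.4}$$

*Step 2: increasing sets.* We recall why $B_r\uparrow B\subset Q$ implies $\mathcal M(B_r)\to\mathcal M(B)$. The function $\lambda(R):=\lim_r\mathcal M(B_r\cap R)$ satisfies (3.3). By (3.1) and (3.4),
$$\mathcal M_\infty(B_r\setminus U)\le\lambda(Q)-\sum_{R\in\mathcal S}|R|^s.$$
As $\mathcal M_\infty$ is a Borel regular outer measure, it is continuous along increasing sequences of arbitrary sets. The same bound thus holds for $B\setminus U$, whence $\mathcal M(B)\le\lambda(Q)$.

Define $\mathcal M_*(B):=\inf\{\mathcal M(B\setminus S):S\text{ thin}\}$. Countable unions of thin sets are thin, so a single $S$ attains this infimum for any given countable family of sets $B$. Hence $B_r\uparrow B\subset Q$ implies $\mathcal M_*(B_r)\to\mathcal M_*(B)$. Also $\mathcal M_*(B)=0$ only if $B$ is thin. We may therefore fix $Q_0\in\mathcal D_0$ with $\mathcal M_*(E\cap Q_0)>0$.

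*Step 3: spreading mass.* Fix a set $B$, a cube $Q$, $\gamma'\in(0,\gamma)$ and $J$. An *admissible system* is a finite family of disjoint cubes $P$, with levels in $\mathcal J\cap[J,\infty)$, together with masses $u_P$ such that
$$0<u_P<|P|^{\gamma'}\mathcal M_*(B\cap P),\qquad \sum_{P\subset R}u_P\le|R|^s\ \text{ for every cube }R .$$
We claim that every $u\in(0,\mathcal M_*(B\cap Q))$ is the total mass of an admissible system inside $Q$.

Let $\lambda(R)$ be the supremum of the total masses of admissible systems inside $R$, the empty system included. Masses can be scaled down, and systems in the children of $R$ can be merged and then scaled down. This gives (3.3). Using the single cube $R$, we get $\lambda(R)\ge|R|^{\gamma'}\mathcal M_*(B\cap R)$ whenever the level of $R$ lies in $\mathcal J\cap[J,\infty)$.

Take a thin $S$ attaining $\mathcal M_*(B\cap R)$ for all cubes $R$, and put $B':=(B\cap Q)\setminus(S\cup U)$. For large $j\in\mathcal J$, (3.4) gives
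$$\mathcal M_j(B')\le\sum_{R\in\mathcal F_j}\mathcal M_*(B\cap R)\le2^{\gamma'j}\lambda(Q).$$
So $B'$ is thin. Consequently $\mathcal M_*(B\cap Q)\le\sum_{R\in\mathcal S}|R|^s\le\lambda(Q)$, which proves the claim.

*Step 4: iteration.* Write $E=\pi(\mathbb N^{\mathbb N})$ with $\pi$ continuous, and let $0<\gamma_0<\gamma_1<\cdots$ tend to $\gamma$. We choose integers $b_r$, finite families $\mathcal P_r$ of disjoint cubes, and masses $\mu(P)$, such that
$$0<\mu(P)<|P|^{\gamma_r}\mathcal M_*(E_r\cap P)\quad(P\in\mathcal P_r),\qquad E_r:=\pi(\{\omega:\omega_i\le b_i,\ i\le r\}).$$
Start from $\mathcal P_0=\{Q_0\}$ and $E_0=E$. Given stage $r$, Step 2 provides $b_{r+1}$ such that these strict inequalities still hold with $E_{r+1}$. In each $P\in\mathcal P_r$, apply Step 3 with $B=E_{r+1}$, $\gamma'=\gamma_{r+1}$, $u=\mu(P)|P|^{-\gamma_r}$, and $J$ above all the levels in $\mathcal P_r$. Give each resulting cube $P'$ the mass $\mu(P'):=|P|^{\gamma_r}u_{P'}$. This defines stage $r+1$ and preserves the mass of $P$.

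Let $\Gamma:=\bigcap_r\bigcup_{P\in\mathcal P_r}P$, a closed set. For a branch $P_0\supset P_1\supset\cdots$ with $P_r\in\mathcal P_r$, pick $\omega^r$ with $\omega^r_i\le b_i$ for $i\le r$ and $\pi(\omega^r)\in P_r$. A subsequence converges to a point $\omega$ of the compact set $\Omega:=\{\omega:\omega_i\le b_i\text{ for all }i\}$. Since cubes are closed, $\bigcap_rP_r=\{\pi(\omega)\}$. Thus $\Gamma\subset\pi(\Omega)\subset E$ is compact, and the masses define a Borel measure $\mu$ on $\Gamma$.

Let $Q\subset P\in\mathcal P_r$, and let $r'\ge r$ be the last stage having a cube $P'\supset Q$. Each cube of $\mathcal P_{r'+1}$ lies in $Q$ or misses it. Admissibility gives $\mu(Q)\le|P'|^{\gamma_{r'}}|Q|^s\le|P|^{\gamma_r}|Q|^s$. After normalizing $\mu$, we obtain (3.2) with $\mathcal P=\mathcal P_r$ for $r$ large. $\Box$

### 3.3. One excursion

We now reweight a measure so that it sits on points where the trajectory reaches $w$ and returns to $0$, without overshooting on either side. The nesting of the wavelet spaces is used here. If $j\le j'$, then by (1.1) the function $K_j(x,\cdot)$ is at every point a finite combination of the $\phi_{j',k}$. Hence $\int K_j(x,y)K_{j'}(x,y)dy=K_j(x,x)>0$. Together with the Cauchy–Schwarz inequality and (2.2), this gives, for all $j,j'$,
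$$r_{j,j'}(x):=f(x)\int g_{j,x}(y)g_{j',x}(y)\,dy\in[0,1],\qquad \int|g_{j,x}g_{j',x}|\,dy\le C2^{-d|j-j'|/2}.\tag{3.5}$$

For $N<N'$, let $Z_n^{N,N'}(x)$ be the part of the sum (2.1) with $N<i\le n\wedge N'$. Let $G(N,N',w,\epsilon)$ be the set of $x\in\Gamma$ such that:

- $Z_n^{N,N'}(x)$ is within $\epsilon$ of the segment joining $0$ and $w$, for all $n>N$;
- $|Z_n^{N,N'}(x)-w|\le\epsilon$ for some $n\in(N,N']$;
- $|Z_n^{N,N'}(x)|\le\epsilon$ for all $n>N'$.

This set is closed, and it depends only on $X_{N+1},\dots,X_{N'}$.

**Lemma 5.** *Let $|w|<v$ and $\epsilon\in(0,1)$. There is $N_*(w,\epsilon)$ such that the following holds for all $N\ge N_*(w,\epsilon)$, all $D\ge1$, and all sufficiently large $N'$. There is a bounded measurable function $\xi\ge0$ of $(x,X_{N+1},\dots,X_{N'})$, vanishing for $x\notin G(N,N',w,\epsilon)$, such that for each nonrandom measure $\nu\le D\mu$ with $\nu(\Gamma)\le2$, with probability at least $1-\epsilon$,*
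$$\int\xi\,d\nu\ge\nu(\Gamma)-\epsilon,\qquad \int_Q\xi\,d\nu\le\nu(Q)+\epsilon|Q|^s\ \text{ for all cubes }Q.\tag{3.6}$$

*Proof.* Choose $\beta>w^2$ and $\alpha>0$ with $\beta+3\alpha<v^2$. Take $\mathcal P$ from Lemma 4 with $\gamma'=d(\beta+3\alpha)$ and with $J$ large, depending on $w,\epsilon,N,D$. Let $\Gamma_j$ be the part of $\Gamma$ covered by the cubes of $\mathcal P$ of level $j$. For each such level, fix $m=m(j)\in I_j$ and write $h:=h_m$. All these $m$ exceed $N$ when $J$ is large, and we take $N'$ above all of them.

For $x\in\Gamma_j$, let $\Lambda(x)$ be given by (2.4) with $n=m$ and $\Pi=\{X_{N+1},\dots,X_m\}$. With $G:=G(N,N',w,\epsilon)$, set
$$\xi_0(x):=\min\{\Lambda(x),h^{-\beta}\},\qquad \xi:=\xi_01_G.$$
These functions are bounded because $\mathcal P$ is finite.

*Step 1: the weight $\xi_0$ changes the mass of each cube very little.* Fix a level $j$ occurring in $\mathcal P$. If $Q$ has level at least $j$, then (3.2) gives
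$$\int_{Q\cap\Gamma_j}\xi_0\,d\nu\le Dh^{3\alpha}|Q|^s\le h^\alpha|Q|^s.$$
If $Q\subset Q_0$ has level below $j$, this integral is the sum of the variables $Y_P:=\int_P\xi_0\,d\nu$ over the $P\in\mathcal P\cap\mathcal D_j$ inside $Q$. They satisfy $0\le Y_P\le Dh^{3\alpha}|Q|^s$.

Replace $\Pi$ by a Poisson process of intensity $(m-N)f$. By Lemma 3, the mean $\bar y$ of $\sum_PY_P$ then satisfies
$$(1-\epsilon/8)\,\nu(Q\cap\Gamma_j)\le\bar y\le\nu(Q\cap\Gamma_j).$$
Also $\sum_P\operatorname{Var}Y_P\le Dh^{3\alpha}|Q|^s\nu(Q)\le CD^2h^{3\alpha}|Q|^{2s}$. The $Y_P$ are independent within each of the $M$ classes. Apply Fact 1 in each class with $t=h^\alpha|Q|^s/M$, and return to the sample by Fact 2. We get
$$\mathbb P\Big(\Big|\sum_PY_P-\bar y\Big|>h^\alpha|Q|^s\Big)\le2eM\sqrt m\,\exp(-ch^{-\alpha}),$$
where $c>0$ depends only on $D$, $M$ and $\mu$.

There are at most $h^{-1}$ such cubes $Q$, and $\log m=h^{-o(1)}$ by (1.2). For $J$ large, the sum of these bounds over $Q$ and $j\ge J$ is therefore at most $\epsilon/2$, and $\sum_{j\ge J}2^{-dj\alpha}\le\epsilon/4$. Add the estimates over $j$, using $Q=Q_0$ for the lower bound. With probability at least $1-\epsilon/2$,
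$$\int\xi_0\,d\nu\ge\nu(\Gamma)-\epsilon/2,\qquad\int_Q\xi_0\,d\nu\le\nu(Q)+\epsilon|Q|^s\ \text{ for all }Q.\tag{3.7}$$

*Step 2: the weight lies mostly on $G$.* Fix $x\in\Gamma_j$, and put $g:=g_{j,x}$, $\theta:=w\sqrt{2L_m/m}$ and $u:=\mathbb E(e^{\theta g}-1)$. Under $\tilde{\mathbb P}$, let the $X_i$ be independent, with density $e^{\theta g}f/(1+u)$ for $N<i\le m$ and density $f$ otherwise. Since $1+u\le e^u$, we have $\Lambda(x)\le d\tilde{\mathbb P}/d\mathbb P$. Hence
$$\mathbb E[\xi_0(x);\,x\notin G]\le\tilde{\mathbb P}(x\notin G).\tag{3.8}$$

In what follows, $o(\cdot)$ refers to $N\to\infty$ and is uniform in $x$ and in $m,n>N$. Let $g':=g_{j_n,x}$. By (2.2), $|u|\le C|\theta|2^{-dj/2}$ and $|\mathbb Eg'|\le C2^{-dj_n/2}$. Using also $\|\theta g\|_\infty=o(1)$, (3.5) and the continuity of $f$, we get, for $N<i\le m$,
$$\tilde{\mathbb E}g'(X_i)-\mathbb Eg'=\frac{\mathbb E[g'(e^{\theta g}-1)]-u\,\mathbb Eg'}{1+u}=\theta\Big(r_{j,j_n}(x)+o\big(2^{-d|j-j_n|/2}\big)\Big).$$
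Now $\theta/\sqrt{2nL_n}=w\sqrt{j/j_n}/\sqrt{nm}$, and $|\sqrt{j/j_n}-1|\le|j-j_n|/j_n$. The exponential decay in (3.5) absorbs the factor $|j-j_n|$. Therefore
$$\tilde{\mathbb E}Z_n^{N,N'}(x)=wt_n+o(1),\qquad t_n:=\frac{(n\wedge m)-N}{\sqrt{nm}}\;r_{j,j_n}(x)\in[0,1].$$
Here $t_m=1-N/m$, and $t_n\le\sqrt{m/N'}$ for $n>N'$. Choose $N_*$ so that the $o(1)$ is at most $\epsilon/3$. Then take $J$ so large that $|w|N/m\le\epsilon/3$, and finally $N'$ so large that $|w|\sqrt{m/N'}\le\epsilon/3$, for all the $m$ in use.

With these choices, $x\notin G$ forces $|Z_n^{N,N'}(x)-\tilde{\mathbb E}Z_n^{N,N'}(x)|>\epsilon/3$ for some $n>N$. Under $\tilde{\mathbb P}$ every $X_i$ has density at most $2f$, if $N_*$ is large. Lemma 1 with $\tau^2=3$, and with zero summands outside $(N,N']$, gives
$$\tilde{\mathbb P}(x\notin G)\le\sum_{j'\ge\min_{n>N}j_n}2^{-dj'\epsilon^2/30}\le\epsilon^2/8,$$
after enlarging $N_*$. None of the conditions on $N_*$ involves $D$.

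By (3.8), $\mathbb E\int_{\Gamma\setminus G}\xi_0\,d\nu\le\epsilon^2/4$. This integral thus exceeds $\epsilon/2$ with probability at most $\epsilon/2$. Together with (3.7), this proves (3.6). $\Box$

### 3.4. Point (iii)

We multiply the weights of successive excursions, in the manner of the cascades of Kahane and Peyrière (1976). Fix $\delta\in(0,1)$. Let $0\in W_1\subset W_2\subset\cdots$ be finite subsets of $(-v,v)$ with dense union, and put
$$\epsilon_k:=\frac{\delta\,4^{-k}}{\#W_1\cdots\#W_k}.$$
We choose nonrandom $N_0<N_1<\cdots$ and $1=D_0\le D_1\le\cdots$ inductively, so that for each $k\ge1$:

1. $N_{k-1}\ge N_*(w,\epsilon_k)$ for all $w\in W_k$.
2. For each $w\in W_k$, Lemma 5 applies with $(N,N',D,\epsilon)=(N_{k-1},N_k,D_{k-1},\epsilon_k)$. It yields a weight $\xi_{k,w}$, and $D_k\ge D_{k-1}\sup\xi_{k,w}$.
3. For $n>N_k$ and $x\in H$, the terms $i\le N_{k-1}$ of (2.1) contribute at most $\epsilon_k$ in absolute value.

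The last condition holds for $N_k$ large, because that contribution is at most $CN_{k-1}(nh_nL_n)^{-1/2}$.

To each $(w_1,\dots,w_k)\in W_1\times\dots\times W_k$, attach the measure $\xi_{1,w_1}\cdots\xi_{k,w_k}\,\mu\le D_k\mu$. The weights of stage $k$ are independent of the measures of stage $k-1$, so Lemma 5 applies conditionally. As long as (3.6) has held, all total masses lie in $[2/3,4/3]$, since $\Gamma\subset Q_0$ and $\sum_k\epsilon_k\le1/3$. A union bound shows that, with probability at least $1-\delta$, (3.6) holds at every stage and for every choice of $(w_1,\dots,w_k)$. We work on this event.

Let $-v\le a\le0\le b\le v$ be arbitrary. Choose $w_k\in W_k\cap[a,b]$ so that $(w_k)$ has cluster set $[a,b]$. Let $\nu_k$ be the corresponding measures, and put $G_k:=G(N_{k-1},N_k,w_k,\epsilon_k)$. Let $\nu$ be a weak limit point of $(\nu_k)$ on the compact metrizable space $\Gamma$. Then $\nu(\Gamma)\ge2/3$. Each $G_k$ is closed and carries $\nu_i$ for all $i\ge k$. Hence $\nu$ is carried by $G_\infty:=\bigcap_kG_k\subset E$.

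Since cubes are open and closed, (3.6) gives, for every $k$ and every $Q$,
$$\nu(Q)\le D_k\mu(Q)+4^{-k}|Q|^s.$$
By the last assertion of Lemma 4, $\nu(Q)/|Q|^s\to0$ uniformly as $|Q|\to0$. Any cover of $G_\infty$ by cubes $Q_i$ has $\sum_i\nu(Q_i)\ge2/3$. It follows that $\mathcal M_j(G_\infty)\to\infty$, that is, $\mathcal H^s(G_\infty)=\infty$.

It remains to identify $\mathcal C(x)$ for $x\in G_\infty$. Let $k\ge2$ and $N_{k-1}<n\le N_k$. In (2.1), the terms $i\le N_{k-2}$ contribute at most $\epsilon_{k-1}$, by condition 3. So do the terms $N_{k-2}<i\le N_{k-1}$, because $x\in G_{k-1}$. Thus
$$|Z_n(x)-Z_n^{N_{k-1},N_k}(x)|\le2\epsilon_{k-1}.$$
Since $x\in G_k$, the value $Z_n(x)$ is within $3\epsilon_{k-1}$ of $[a,b]$ for all $n\in(N_{k-1},N_k]$, and within $3\epsilon_{k-1}$ of $w_k$ for at least one such $n$. Therefore $\mathcal C(x)=[a,b]$.

The event on which we worked does not depend on $(a,b)$, and $\delta$ is arbitrary. This proves (iii). $\Box$

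### 3.5. Proof of the Corollary

For $t\ge0$ we have $\mathcal M_j^{s+t}\le2^{-jt}\mathcal M_j^s$, and so $\Delta_{s+t}\le\Delta_s-t$. This has two consequences. First, $D_E$ is nonincreasing with $D_E(\gamma-t)\le D_E(\gamma)+t$, so it is continuous on $(0,\infty)$. Second, an $(s,\gamma)$-thin set is null for $\mathcal H^{s+\gamma}$.

In particular $H$ is not $(d-\gamma,\gamma)$-thin for $0<\gamma\le d$. Since $\Delta_s(H)\le d-s$, we get $D_H(\gamma)=(d-\gamma)_+$.

Point (a) follows from Theorem 2 (i) and (iii), with $E=H$, $s=0$ and $v=1$. For (b), apply Theorem 2 to all rational pairs $(s,v)$. Outside a single null set, the dimension in (b) lies between $D_E(dv_2^2)$ and $D_E(dv_1^2)$ for all rationals $0<v_1\le\max(-a,b)\le v_2$. The continuity of $D_E$ concludes. $\Box$
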